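\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[The Gibbs sampler for the 2-D Ising model]{The convergence rate of the Gibbs sampler for the 2-D Ising model, uniformly in the temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the spectral gap of the Gibbs sampler for the Ising model on an $n\times n$ square with free boundary condition is $n^{O(1)}e^{-(n+1)\tau(T)}$, where $\tau$ is Onsager's surface tension and the implied constant depends neither on $n$ nor on the temperature $T$. This replaces the exponent $2(2n+1)/T$ of Franke and Helali (2018) by the optimal one. It also sharpens the fixed temperature asymptotics of Martinelli (1994) and of Cesi, Guadagni, Martinelli and Schonmann (1996), and extends them through the critical window. In particular, the sampler mixes in polynomial time if and only if $T\geq T_c-O(n^{-1}\log n)$.
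\end{abstract}
\maketitle

\section*{Introduction}
The Ising model with free boundary condition on $\Lambda=\{1,\dots,n\}^2$, at temperature $T=1/J$, is the probability measure
$$\pi(\sigma)=\frac1{Z_T}\exp\Big\{J\sum_{u\sim v}\sigma_u\sigma_v\Big\},\qquad \sigma\in\chi=\{-1,1\}^\Lambda ,$$
where the sum runs over the nearest neighbor edges of $\Lambda$. One step of the Gibbs sampler picks a site uniformly and redraws its spin from the conditional law. Write $E_B$ for the conditional expectation given the spins outside $B$. The transition matrix is then $P=n^{-2}\sum_{y\in\Lambda}E_{y}$. The flux $Q(\sigma,\sigma')=\pi(\sigma)P(\sigma,\sigma')$ is symmetric, so $P$ has real eigenvalues $1=\beta_0>\beta_1\geq\dots\geq\beta_{|\chi|-1}$. They control the distance to equilibrium.

\begin{theo}[Diaconis and Stroock \cite{DS}]\label{thDS}
With $\beta^*=\max\{\beta_1,|\beta_{|\chi|-1}|\}$, for all $\sigma\in\chi$ and $k\geq1$,
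$$4\|P^k(\sigma,\cdot)-\pi\|_{var}^2\leq\frac{1-\pi(\sigma)}{\pi(\sigma)}(\beta^*)^{2k}.$$
\end{theo}

Franke and Helali (see \cite{FH}) carried the path method of Shiu and Chen (see \cite{SC}) to two dimensions. They obtained, for all $n$ and $T$,
\begin{equation}\label{old}
1-\beta_1\geq n^{-4}\exp\{-\tfrac2T(2n+1)\}.
\end{equation}
More is known when $T$ is fixed and $n\to\infty$. Let $J_c=1/T_c=\frac12\log(1+\sqrt2)$ and let
$$\tau=\tau(T)=\max\{0,\,2J+\log\tanh J\}$$
be the surface tension, which is positive exactly for $T<T_c$. For $T>T_c$ the gap $1-\beta_1$ has order $n^{-2}$, by the work of Martinelli, Olivieri and Schonmann (see \cite{MOS}). At $T_c$ its inverse is polynomial in $n$, by a theorem of Lubetzky and Sly (see \cite{LS}). For $T<T_c$ it equals $e^{-\tau n+o(n)}$. This was proved by Martinelli (see \cite{Ma}) at low temperature and by Cesi, Guadagni, Martinelli and Schonmann (see \cite{CGMS}) up to $T_c$. Recently Ganguly and Gheissari (see \cite{GG}) proved polynomial mixing at fixed $T<T_c$ under the plus boundary condition, which removes the bottleneck between the two phases.

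The error terms in these results depend on $T$. They do not describe the passage from polynomial to exponential convergence near $T_c$, which Ding, Lubetzky and Peres (see \cite{DLP}) worked out for the complete graph. In this paper we prove that, with an absolute constant $C$,
$$\big|\log(1-\beta_1)+(n+1)\tau(T)\big|\leq C\log n\qquad\text{for all } n\geq3 \text{ and all } T>0 .$$

In Section 1 we choose the paths and state the results. Proposition \ref{crude} treats rectangles whose width is not much larger than the correlation length $1/\tau$. Proposition \ref{strip} gives the exact exponential cost in an infinite strip. Theorem \ref{main} follows by combining them. Section 2 compares it with earlier bounds, Section 3 concludes, and Section 4 contains the proofs.

\section{Main result}
Throughout, $C$ and $c$ denote positive \emph{absolute} constants, which may change from line to line. We write $\sigma^y$ for $\sigma$ with the spin at $y$ reversed. The gradient $\nabla_yg$ is the value of $g$ with that spin set to $+1$, minus its value with that spin set to $-1$. Constant configurations are written $+$ and $-$.

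\subsection{Selection of paths}\label{paths}
On a rectangle $R=\{1,\dots,L\}\times\{1,\dots,h\}$ consider the measure
\begin{equation}\label{rho}
\rho(\sigma)\propto\exp\Big\{J\sum_{u\sim v}\sigma_u\sigma_v+\sum_ub_u\sigma_u\Big\}.
\end{equation}
The real fields $b_u$ are arbitrary, so all boundary conditions are included.

The paths of \cite{FH} lead from $\sigma$ to $\sigma'$ by overwriting one site after another. An intermediate configuration has a seam between its two parts, and the cost of the seam is exponential in its length, even at $T_c$. We replace the seam by a buffer in equilibrium. Fix $2\leq m\leq L$ and put $l=\lfloor L/m\rfloor$. Let $\sigma,\sigma'$ be independent with law $\rho$. Set $\zeta_0=\sigma$ and $\zeta_l=\sigma'$. For $0<i<l$, the configuration $\zeta_i$
\begin{itemize}
\item equals $\sigma'$ on the columns $\leq im$ and $\sigma$ on the columns $\geq(i+1)m$;
\item is drawn, on the columns in between, from the conditional law of $\rho$.
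\end{itemize}
Then $\zeta_{i-1}$ and $\zeta_i$ agree outside the block $B_i$ formed by the columns at distance less than $m$ from column $im$. Inside $B_i$ the construction is repeated with rows and columns exchanged.

\subsection{Bound for the second largest eigenvalue}
The cost of a buffer will be read from the transfer matrix of a strip of width $m$ with free sides,
$$V(s,s')\propto\exp\Big\{\frac J2\sum_{j<m}(s_js_{j+1}+s'_js'_{j+1})+J\sum_{j\leq m}s_js'_j\Big\},\qquad s,s'\in\{-1,1\}^m ,$$
normalized to have largest eigenvalue $1$. Its diagonalization is classical (see Kaufman \cite{Ka} and Abraham \cite{Ab}). That the transfer matrix commutes with a local spin chain Hamiltonian was observed by Suzuki (see \cite{Su}). We need the following form of these facts. Let $S$ be the $m\times m$ shift matrix, $(Sv)_j=v_{j-1}$ with $v_0=0$.

\begin{lem}\label{transfer}
Let $m\geq2$, $J>0$ and $r=e^{2J}\tanh J$. Let $d_1\leq\dots\leq d_m$ be the singular values of $I-rS$. There exist numbers $0<\eps_1\leq\dots\leq\eps_m$, an orthonormal basis $(\Omega_A)_{A\subset\{1,\dots,m\}}$ and a symmetric matrix $H$ with the following properties.

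1) $V\Omega_A=e^{-\sum_{k\in A}\eps_k}\,\Omega_A$ and $H\Omega_A=(\sum_{k\in A}\sinh\eps_k)\,\Omega_A$. Moreover $\Omega_\emptyset>0$ and $\Omega_A(-s)=(-1)^{|A|}\Omega_A(s)$.

2) $H(s,s')=0$ if $s$ and $s'$ differ at more than one site, and $|H(s,s')|\leq\coth J$ if they differ at exactly one.

3) $\frac{2}{5r}\,d_k\leq\sinh\eps_k\leq d_k\coth J$ for every $k$.
\end{lem}

The paths then give a bound in which $\tau$ takes the place of $J$.

\begin{prop}\label{crude}
Let $T>0$ and let $\rho$ be a measure \eqref{rho} on a rectangle $R$ with one side at most $h$. For every function $g$,
$$\rho|g-\rho(g)|\leq(2h)^Ce^{C\tau h}\sum_{y\in R}\rho|\nabla_yg| .$$
\end{prop}

The constant in front of $\tau h$ is not the right one, so we use this proposition only when $\tau h=O(\log n)$. The exact exponent comes from the matrix $H$. Take $m=n$ and $\Omega=\Omega_\emptyset$. Let $\mu$ be the Ising measure on $\{1,\dots,n\}\times\Z$ with free sides. Its rows $(s_t)_{t\in\Z}$ form the stationary Markov chain with marginal $\Omega^2$ and transition matrix $V(s,s')\Omega(s')/\Omega(s)$. Put
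$$\mu^+=\mu(\,\cdot\mid s_{1-N}=s_{n+N}=+),\qquad N=n^4 .$$

\begin{prop}\label{strip}
Let $n$ exceed a suitable absolute constant, and suppose that $J\leq3\log n$ and $\tau n\geq20\log n$. If $F$ is an odd function of the rows $s_2,\dots,s_{n-1}$ and $|F|\leq1$, then
$$|\mu^+(F)|\leq n^Ce^{\tau n}\sum_{y\in\Lambda}\mu|\nabla_yF|+Ce^{-n}.$$
\end{prop}

We will apply this to the second eigenfunction of $P$, after averaging it over two thin layers at the top and bottom of $\Lambda$. The outcome is the main theorem.

\begin{theo}\label{main}
There is an absolute constant $C$ such that, for all $n\geq3$ and all $T>0$,
$$n^{-C}e^{-(n+1)\tau(T)}\leq1-\beta_1\leq n^{C}e^{-(n+1)\tau(T)} .$$
\end{theo}

\subsection{The second largest eigenvalue in absolute value}
Let $\tmix$ be the least $k$ with $\max_\sigma\|P^k(\sigma,\cdot)-\pi\|_{var}\leq1/4$. The standard inequality $\tmix\geq((1-\beta^*)^{-1}-1)\log2$ (see \cite[Chapter 12]{LP}) gives
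\begin{equation}\label{relmix}
(1-\beta_1)^{-1}\leq3\,\tmix .
\end{equation}

\begin{cor}\label{cormix}
For all $n\geq3$ and $T>0$ we have $\beta^*=\beta_1$ and
$$n^{-C}e^{(n+1)\tau(T)}\leq\tmix\leq n^Ce^{(n+1)\tau(T)} .$$
\end{cor}
\begin{proof}
The matrix $P$ is an average of orthogonal projections of $L^2(\pi)$, so its eigenvalues are nonnegative. The lower bound follows from \eqref{relmix} and Theorem \ref{main}. If $J\leq3\log n$, then $\min\pi\geq e^{-Cn^3}$ and the upper bound follows from Theorems \ref{thDS} and \ref{main}. If $J>3\log n$, it is \eqref{coldmix} below.
\end{proof}

\begin{cor}\label{window}
Let the temperature depend on $n$, with $1/T_n=1/T_c+\delta_n$.

1) The mixing time is bounded by a power of $n$ if and only if $\limsup_n n\delta_n/\log n<\infty$.

2) If $\delta_n\to0$ and $n\delta_n/\log n\to\infty$, then $\log\tmix=(4+o(1))\,n\delta_n$.
\end{cor}
\begin{proof}
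For $J\geq J_c$ the derivative $d\tau/dJ=2+2/\sinh2J$ lies in $(2,4]$, and it equals $4$ at $J_c$. Now apply Corollary \ref{cormix}.
\end{proof}

\section{Comparison}
The bound \eqref{old} decays in $n$ at rate $4/T$, whereas the true rate is $\tau(T)$:
$$\begin{array}{c|ccccc}
T&1&1.5&2&2.2&T_c\\ \hline
4/T&4&2.667&2&1.818&1.763\\
\tau(T)&1.728&0.793&0.228&0.055&0
\end{array}$$
Since $\tau<2/T$, the ratio of our lower bound to that of \eqref{old} is at least $n^{4-C}e^{2n/T}$. We have not computed $C$, so \eqref{old} remains useful for small $n$.

At a fixed $T<T_c$, Theorem \ref{main} reduces the error in the exponent from the $o(n)$ of \cite{CGMS} to $O(\log n)$. Its main feature, however, is that $T$ may vary with $n$. For example, at $1/T=1/T_c+n^{-a}$ with $0<a<1$ the mixing time is $\exp\{(4+o(1))n^{1-a}\}$. An asymptotic statement at fixed temperature, however precise, gives no information there, and \eqref{old} gives only $e^{O(n)}$.

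At $T_c$, Proposition \ref{crude} recovers the polynomial bound of \cite{LS}. The idea of halving the rectangle at a bounded cost per scale is taken from that paper. In place of the crossing estimates used there, we rely on Lemma \ref{transfer} and on an inequality of Ding, Song and Sun (see \cite{DSS}).

\section{Conclusion}
Up to a fixed power of $n$, both the relaxation time and the mixing time of the Gibbs sampler equal $e^{(n+1)\tau(T)}$, at every size and every temperature. The power itself is not determined here. Finding it for all $T$ would include finding the value of the dynamical critical exponent.

\section{Proof of the main result}
We put $q=e^{-2J}$ and define the dual coupling by $\tanh J^*=q$. Thus $\sinh2J^*=1/\sinh2J$ and $\cosh2J^*=\coth2J$. Distances are taken in the $\ell^\infty$ norm. Besides the FKG and Griffiths inequalities, we use the following results.
\begin{itemize}
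\item[(A)] In a finite ferromagnetic Ising model, the covariance of two spins under arbitrary external fields is at most their covariance in zero field (see \cite{DSS}).
\item[(B)] In such a model, replacing every field by its absolute value does not decrease the expectation of $\sigma_u\sigma_v$ (see \cite{Gi}).
\item[(C)] For $J>J_c$, the Ising model on $\Z^2$ with coupling $J^*$ satisfies $\langle\sigma_z\sigma_{z'}\rangle\leq e^{-\tau|z-z'|}$. Indeed $\langle\sigma_0\sigma_z\rangle\leq e^{-\xi(z)}$, where the inverse correlation length $\xi$ is a norm with the lattice symmetries (see \cite[Section 1.1]{CIV}), and $\xi(1,0)=\tau$ (see \cite{MW}).
\item[(D)] A reversible chain has gap at least $\frac12\min_{0<\pi(A)\leq1/2}(Q(A,A^c)/\pi(A))^2$. The mean hitting time between two states is at most $\sum_e1/Q(e)$, summed along any path joining them. These are Cheeger's inequality and a consequence of the commute time identity (see \cite{LP}).
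\end{itemize}

\subsection{Proof of Lemma \ref{transfer}}
Let $X_j$ reverse the $j$-th spin and let $Z_j$ multiply by it. Up to a scalar, $V=V_1V_2V_1$ with $V_1=\exp(\frac J2\sum_jZ_jZ_{j+1})$ and $V_2=\exp(J^*\sum_jX_j)$. Put
$$\sa_j=X_1\cdots X_{j-1}Z_j,\qquad\sfb_j=\sa_jX_j .$$
These $2m$ matrices anticommute pairwise and generate the full matrix algebra. The $\sa_j$ are symmetric with square $I$, and the $\sfb_j$ are antisymmetric with square $-I$. Also
\begin{equation}\label{products}
\sa_j\sfb_j=X_j,\qquad\sa_j\sfb_{j-1}=-Z_{j-1}Z_j,\qquad\sa_j\sfb_{j-2}=-Z_{j-2}X_{j-1}Z_j .
\end{equation}

Conjugation by $V_i$ preserves the span of the $\sa_j,\sfb_j$. Call its matrix $R_i$. Then $R_1$ fixes $\sa_1$ and $\sfb_m$. The action of $R_1$ on each pair $(\sfb_j,\sa_{j+1})$ and that of $R_2$ on each pair $(\sa_j,\sfb_j)$ are
$$\begin{pmatrix}\cosh J&\sinh J\\ \sinh J&\cosh J\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\cosh2J^*&-\sinh2J^*\\-\sinh2J^*&\cosh2J^*\end{pmatrix}.$$
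So $\mathcal R=R_1R_2R_1$ is symmetric and positive definite. Changing the sign of all the $\sfb_j$ turns $\mathcal R$ into $\mathcal R^{-1}$. Hence
$$\tfrac12(\mathcal R-\mathcal R^{-1})=\begin{pmatrix}0&M\\M^{\top}&0\end{pmatrix},$$
where $M_{jk}$ is the $(\sa_j,\sfb_k)$ entry of $\mathcal R$. Multiplying out, the nonzero entries are
$$M_{jj}=-\tfrac12\coth J,\qquad M_{j,j-1}=\cosh2J,\qquad M_{j,j-2}=-\tfrac12\tanh J,$$
except that $M_{11}$ and $M_{mm}$ carry an extra factor $1/\cosh J$. Let $D_j$ be the identity matrix with its $j$-th diagonal entry replaced by $1/\cosh J$, and let $r'=e^{-2J}\tanh J$, so that $0<r'<1/5$. Then
$$M=-\tfrac12\coth J\;D_1(I-rS)(I-r'S)D_m .$$
Define $\sinh\eps_k$ to be the singular values of $M$. The factorization gives
$$\frac{2\coth J}{5\cosh^2J}\,d_k\leq\sinh\eps_k\leq\frac35\,d_k\coth J ,$$
which implies 3) because $\cosh J\leq e^J$.

Choose orthonormal bases with $Mv_k=\sinh\eps_k\,u_k$. Put $\sa'_k=\sum_ju_k(j)\sa_j$, $\sfb'_k=\sum_jv_k(j)\sfb_j$ and $Y_k=\sa'_k\sfb'_k$. The $Y_k$ are commuting symmetric involutions. The matrix $\mathcal R$ acts on $(\sa'_k,\sfb'_k)$ with diagonal entries $\cosh\eps_k$ and off-diagonal entries $\sinh\eps_k$. Conjugation by $\exp(-\frac12\sum_k\eps_kY_k)$ acts in the same way, so this matrix is proportional to $V$. Set
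$$H=\sum_k\sinh\eps_k\,\frac{I+Y_k}2=\frac12\sum_{j,k}M_{jk}\sa_j\sfb_k+\text{const}\cdot I .$$
Then 2) follows from \eqref{products}.

Finally, $\sa'_k$ anticommutes with $Y_k$ and with the global flip $X_1\cdots X_m$, and it commutes with the other $Y_i$. So there is a unit vector $\Omega_\emptyset$ on which all the $Y_k$ equal $-1$. It is the top eigenvector of $V$. By the Perron--Frobenius theorem it is even and can be taken positive. The vectors $\Omega_A=\prod_{k\in A}\sa'_k\,\Omega_\emptyset$ satisfy 1). \qed

\subsection{Proof of Proposition \ref{crude}}
We first show that the configurations of Section \ref{paths} satisfy
\begin{equation}\label{hybrid}
\mathrm{Law}(\zeta_i)\leq e^{C(\tau+1/m)h}\rho .
\end{equation}
Fix $0<i<l$. Let $W(s,t)$ be the partition function of the columns strictly between $im$ and $(i+1)m$, when these two columns carry the spins $s$ and $t$.

\smallskip\noindent\emph{i) Reduction to constant columns.}
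The function $W$ is a marginal of a ferromagnetic weight, so it satisfies the FKG lattice condition. For both choices of sign this gives
$$W(s,t)W(\pm,\pm)\geq W(s,\pm)W(\pm,t),\qquad W(s,t)W(\mp,\pm)\leq W(s,\pm)W(\mp,t).$$
Multiply the inequalities for the two signs. We find that the function
$$W(s,t)\big/\sqrt{W(s,+)W(s,-)W(+,t)W(-,t)}$$
varies by a factor of at most
$$\Theta=\Big(\frac{W(+,+)W(-,-)}{W(+,-)W(-,+)}\Big)^{1/2}.$$
The joint law of the two columns can therefore be written $\rho(s,t)=p(s)p'(t)\widetilde W(s,t)/z$, where $p,p'$ are probability vectors and $\Theta^{-1}\leq\widetilde W\leq1$. In particular $z\geq\Theta^{-1}$. By the Markov property, the density of the law of $\zeta_i$ with respect to $\rho$ is
$$\frac{\rho(s)\rho(t)}{\rho(s,t)}\leq\frac1{z\widetilde W(s,t)}\leq\Theta^2 .$$

\smallskip\noindent\emph{ii) Reduction to zero field.}
Contract each of the two columns to a single spin. The four weights $W(\pm,\pm)$ define a two-spin model with coupling $\frac12\log\Theta$ and some fields. Cancel these fields by adding fields at the two spins. Their covariance is then $\tanh(\frac12\log\Theta)$. By (A), $\Theta$ is at most its value $\Theta_0$ in zero field, which is $W(+,+)/W(+,-)$. By Griffiths' inequality $\Theta_0$ increases with $J$. To bound it we may thus assume $J\geq J_c$.

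\smallskip\noindent\emph{iii) Duality.}
Consider the strip of width $m$ with free sides, rows $0,\dots,h$ and coupling $J^*$. Contract each extreme row to one spin, and let $\Gamma(h)$ be the correlation of these two spins. The low temperature expansion of $W(+,-)/W(+,+)$ is the high temperature expansion of $\Gamma(h)$. Hence $\Theta_0=1/\Gamma(h)$.

Contracting also the rows $h,2h,\dots$ shows, by Griffiths' inequality, that $\Gamma(kh)\leq\Gamma(h)^k$. Now apply Lemma \ref{transfer} with coupling $J^*$, and mark its objects with a star. Since $\Omega^*_{\{1\}}$ is odd, there is a set $A$ of odd size such that $\Omega^*_\emptyset\prod_{j\in A}s_j$ has a scalar product $\alpha\neq0$ with $\Omega^*_{\{1\}}$. In the infinite strip, the correlation between the products $\prod_{j\in A}s_j$ in the rows $0$ and $kh$ is at least $\alpha^2e^{-kh\eps_1^*}$. By Griffiths' inequality it is at most $\Gamma(kh)$. Letting $k\to\infty$ gives $\Theta_0\leq e^{h\eps_1^*}$.

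For the coupling $J^*$ we have $r^*=e^{-\tau}$ and $\coth J^*=e^{2J}$. The test vector $v_j=j$ satisfies $\|(I-S)v\|\leq2\|v\|/m$, so $d_1^*\leq\min\{2,\tau+2/m\}$. Therefore
$$\sinh\eps^*_1\leq e^{2J}\min\{2,\tau+2/m\}.$$
If $J\leq1$, this gives $\eps_1^*\leq C(\tau+1/m)$. If $J\geq1$, then $\tau\geq J$ and $\eps^*_1\leq2J+2\leq4\tau$. This proves \eqref{hybrid}.

\smallskip\noindent\emph{iv) Recursion.}
Let $\kappa(h)$ be the best constant in the proposition, over all fields and all rectangles with a side at most $h$. We have $\rho|g-\rho(g)|\leq\mathbb E|g(\sigma)-g(\sigma')|$.

For $h<8$, overwrite $\sigma$ by $\sigma'$ site by site, one column after another. Exchanging the overwritten parts of $\sigma$ and $\sigma'$ is a bijection on pairs. It affects at most $h+1$ edges, so it changes $\rho(\sigma)\rho(\sigma')$ by a factor of at most $e^{4J(h+1)}$. Each intermediate configuration thus has law at most $e^{4J(h+1)}\rho$. Since $J\leq1+\tau$, we get $\kappa(h)\leq e^{C(1+\tau)}$.

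For $h\geq8$ take $m=\lfloor h/4\rfloor$. We may suppose $L>h/2$, since otherwise the constant $\kappa(h/2)$ applies directly. As $E_{B_i}g$ has the same value at $\zeta_{i-1}$ and $\zeta_i$, the bound \eqref{hybrid} gives
$$\mathbb E|g(\zeta_i)-g(\zeta_{i-1})|\leq2e^{C(1+\tau h)}\rho|g-E_{B_i}g|\leq2e^{C(1+\tau h)}\kappa(h/2)\sum_{y\in B_i}\rho|\nabla_yg| .$$
Here we used that $B_i$ has width at most $h/2$ and that its conditional law has the form \eqref{rho}. Each site lies in at most two blocks, so $\kappa(h)\leq4e^{C(1+\tau h)}\kappa(h/2)$. Iteration completes the proof. \qed

\subsection{Proof of Proposition \ref{strip}}
Here $r=e^\tau>1$ and $\coth J\leq3$. The norm of $(I-rS)^{-1}=\sum_{k<n}r^kS^k$ lies between $r^{n-1}$ and $nr^{n-1}$. On the hyperplane $v_n=0$ we have $\|(I-rS)v\|\geq(r-1)\|v\|$, so $d_2\geq r-1$. Lemma \ref{transfer} yields
\begin{equation}\label{modes}
\frac2{5n}e^{-\tau n}\leq\sinh\eps_1\leq3e^{-\tau(n-1)},\qquad\sinh\eps_2\geq\frac25(1-e^{-\tau})\geq\frac cn .
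\end{equation}
In particular $N\eps_1\leq3n^{-6}$. The entries of $V$ are within a factor $e^{4Jn}$ of each other, so $\Omega^2\geq2^{-n}e^{-8Jn}\geq e^{-n^2}$. Let $\phi=\Omega_{\{1\}}/\Omega$, which is odd. The spectral decomposition gives, uniformly in $s$ and $s'$,
$$\frac{V^N(s,s')}{\Omega(s)\Omega(s')}=1+e^{-N\eps_1}\phi(s)\phi(s')+O(e^{-n}).$$
The left side is positive, so the choice $s'=-s$ shows that $|\phi|\leq2$.

Put $a=e^{-N\eps_1}\phi(+)$. On the rows $1,\dots,n$, the density of $\mu^+$ with respect to $\mu$ is proportional to $(1+a\phi(s_1))(1+a\phi(s_n))+O(e^{-n})$. This expression has mean $1+a^2e^{-(n-1)\eps_1}+O(e^{-n})\geq1/2$. Since $F$ is odd, we obtain
\begin{equation}\label{overlap}
|\mu^+(F)|\leq4|\mu(F\phi(s_1))|+4|\mu(F\phi(s_n))|+Ce^{-n}.
\end{equation}

Next we move $H$ through the product
$$\mu(F\phi(s_1))=\sum_{s_1,\dots,s_n}F\cdot\Omega_{\{1\}}(s_1)V(s_1,s_2)\cdots V(s_{n-1},s_n)\Omega(s_n).$$
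Let $\Sigma_t$ be this sum with $V(s_t,s_{t+1})$ replaced by the same entry of $HV=VH$. Since $F$ depends neither on $s_1$ nor on $s_n$,
$$\Sigma_1=\sinh\eps_1\;\mu(F\phi(s_1)),\qquad\Sigma_{n-1}=0 .$$
Let $2\leq t\leq n-1$. Use $VH$ in $\Sigma_{t-1}$ and $HV$ in $\Sigma_t$, and regard $F$ as a function of row $t$ with the other rows fixed. In $\Sigma_{t-1}-\Sigma_t$, the sum over row $t$ becomes
$$\sum_{s,s'}V(s_{t-1},s')H(s',s)V(s,s_{t+1})\big(F(s)-F(s')\big).$$
Only pairs that differ at exactly one site contribute. For these, $|H(s',s)|\leq3$ and $V(s_{t-1},s')\leq e^{4J}V(s_{t-1},s)$. Summing over $t$ and using $|\phi|\leq2$, we find
$$\sinh\eps_1\,|\mu(F\phi(s_1))|\leq6e^{4J}\sum_y\mu|\nabla_yF| .$$
By reflection the same bound holds for $\phi(s_n)$. As $e^{4J}\leq n^{12}$, the proposition follows from \eqref{modes} and \eqref{overlap}. \qed

\subsection{Two lemmas on contours}
Consider a configuration $\sigma$ on a rectangle. Let $\eta$ be the set of dual edges that separate unequal spins. It has even degree at each inner dual vertex. The other dual vertices lie just outside the four sides, and each has only one incident edge. At a vertex of degree four, pair the north edge with the east edge and the south edge with the west edge. This splits $\eta$ into \emph{contours}, which are either closed or have two ends on the sides. A contour is \emph{spanning} if its ends are on opposite sides.

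For a contour $\gamma$ that is not spanning, let $\omega_\gamma$ be the configuration whose disagreement set is $\gamma$ and which equals $+1$ along the sides containing no end of $\gamma$. These sides form a connected set and include a row and a column. It follows that $\omega_\gamma=1$ outside the smallest rectangle containing $\gamma$. Put
$$\widehat\sigma=\sigma\prod_{\gamma\text{ not spanning}}\omega_\gamma .$$
If no contour is spanning, then $\widehat\sigma$ is constant.

The first part of the next lemma is a form of the random-line inequalities of Pfister and Velenik (see \cite{PV}). We prove it to show that the constants do not depend on $T$. Clusters are taken with nearest neighbor connectivity.

\begin{lem}\label{contours}
Let $\tau>0$. Let $\rho$ be either the zero field Ising measure on a rectangle with free boundary, or that measure conditioned on the top row being $+$.

1) For dual vertices $z_i\neq z_i'$, $1\leq i\leq k$, the probability that edge-disjoint pieces of contours join $z_i$ to $z'_i$ for every $i$ is at most $\prod_i4e^{-\tau|z_i-z'_i|}$.

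2) Suppose that both sides of the rectangle exceed $w$ and that there are at most $v$ dual vertices. Put $\delta=4v^2e^{-\tau w}$. The probability that all minus clusters have diameter less than $w$ is at least $(1-\delta)/2$ in the first case, and at least $1-\delta$ in the second.
\end{lem}
\begin{proof}
1) For a set $E$ of dual edges, let $\mathcal Z(E)$ be the sum of $q^{|\eta|}$ over the subsets $\eta\subset E$ that are even at all inner vertices. Let $\mathcal Z^0(E)$ be the sum over those that are even at all vertices. These are the high temperature expansions of the dual model with plus and with free boundary spins. Under $\rho$, the set $\eta$ has law $q^{|\eta|}/\mathcal Z(E_0)$. Here $E_0$ consists of all dual edges, except, in the second case, those ending on the top side.

A contour is traced by the following rule. At each vertex, inspect the three other edges in a fixed order that starts with the partner of the incoming edge, and leave by the first one in $\eta$. For an oriented piece $\gamma$, let $\Delta(\gamma)$ consist of its edges and of the edges skipped by this rule. This set depends on $\gamma$ only.

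Fix a possible family of pieces $\gamma_1,\dots,\gamma_k$, where $\gamma_i$ is stopped at its first visit to $z'_i$. Put $E_i=E_{i-1}\setminus\Delta(\gamma_i)$. Skipped edges are absent from $\eta$, so $\gamma_i\subset E_{i-1}$. When these pieces occur, the rest of $\eta$ is a subset of $E_k$ with prescribed odd inner vertices. The total weight of such subsets is $\mathcal Z(E_k)$ times a dual spin correlation, hence at most $\mathcal Z(E_k)$. The probability of the family is therefore at most
$$q^{\sum_i|\gamma_i|}\frac{\mathcal Z(E_k)}{\mathcal Z(E_0)}\leq q^{\sum_i|\gamma_i|}\frac{\mathcal Z^0(E_k)}{\mathcal Z^0(E_0)}=\prod_{i=1}^k\frac{q^{|\gamma_i|}\mathcal Z^0(E_i)}{\mathcal Z^0(E_{i-1})}.$$
The inequality is that of Griffiths, applied on $E_k$ to $\prod_{zz'\in E_0\setminus E_k}(1+q\sigma_z\sigma_{z'})$.

The $i$-th numerator is the weight of the sets $\eta'\subset E_{i-1}$ whose odd vertices are exactly $z_i,z'_i$ and which satisfy $\eta'\cap\Delta(\gamma_i)=\gamma_i$. Given the first edge, the tracing rule recovers $\gamma_i$ from $\eta'$. So the sum of the $i$-th factor over $\gamma_i$ is at most four times the free dual correlation of $z_i$ and $z_i'$ on $E_{i-1}$. By Griffiths' inequality and (C), this is at most $4e^{-\tau|z_i-z_i'|}$. Sum over $\gamma_k,\dots,\gamma_1$ in this order.

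2) By 1), all contours have diameter less than $w$ with probability at least $1-\delta$. On this event $\widehat\sigma$ is constant. The two signs are equally likely in the first case, and the sign is $+$ in the second. If $\widehat\sigma=+$, each minus site has $\omega_\gamma=-1$ for some $\gamma$, and so does its whole cluster. This cluster lies in the smallest rectangle containing $\gamma$.
\end{proof}

We also recall a standard screening property.

\begin{lem}\label{screen}
Let $\rho$ be a ferromagnetic Ising measure on a finite graph, and let $D,U$ be sets of sites. Let $\mathcal A$ be the event that no minus cluster meets both $D$ and $U$. If $g$ is an increasing function of the spins in $U$, then $\rho(g\mid\mathcal A)\geq\rho(g\mid\sigma_D=+)$. If also $|g|\leq1$, then $\rho(g)\geq\rho(g\mid\sigma_D=+)-2\rho(\mathcal A^c)$.
\end{lem}
\begin{proof}
Let $K$ be the union of the minus clusters meeting $D$. Let $\overline K$ consist of $K$, its neighbors and $D$. Given $K$, the spins outside $K$ have the same law as under $\rho(\,\cdot\mid\sigma_{\overline K}=+)$. This measure dominates $\rho(\,\cdot\mid\sigma_D=+)$, and $\mathcal A=\{K\cap U=\emptyset\}$.
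\end{proof}

\subsection{Proof of Theorem \ref{main}}
\subsubsection*{The lower bound for $J>3\log n$}
Here $q<n^{-6}$. Since $e^{-\tau}=q(1+q)/(1-q)$, we have $q^{n+1}\leq e^{-(n+1)\tau}\leq2q^{n+1}$. A given contour of length $k$ occurs with probability at most $q^k$, and $k\geq2$. Hence
\begin{equation}\label{peierls}
\pi(\sigma\text{ is not constant})\leq4n^2\sum_{k\geq2}3^{k-1}q^k\leq q ,
\end{equation}
and $\pi(+)\geq1/3$. Go from $-$ to $+$ by reversing the spins in lexicographic order. Every configuration on this path has at most $n+1$ disagreeing edges, so every step has flux at least $q^{n+1}/(6n^2)$. By (D), the chain started at $-$ hits $+$ in mean time at most $6n^4q^{-n-1}$. Under the monotone coupling, the chains from all initial states have met by that hitting time. Markov's inequality gives
\begin{equation}\label{coldmix}
\tmix\leq Cn^4e^{(n+1)\tau},
\end{equation}
and \eqref{relmix} gives the lower bound.

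\subsubsection*{The lower bound for $J\leq3\log n$}
Put $\cL_B=\sum_{y\in B}(E_y-I)$. The gap of $\cL_\Lambda$ is $\lambda=n^2(1-\beta_1)$, and it suffices to prove that $\lambda\geq n^{-C}e^{-\tau n}$. For all functions $g,g'$,
\begin{equation}\label{dirichlet}
-\pi(g\,\cL_Bg')=\sum_{y\in B}\pi(c_y\nabla_yg\,\nabla_yg'),\qquad c_y=\frac1{4\cosh^2(J\sum_{u\sim y}\sigma_u)}\geq\frac{e^{-8J}}4 .
\end{equation}

\smallskip\noindent\emph{i) Thin rectangles.}
Fix a large absolute constant $n_0$. Let $B\subset\Lambda$ be a rectangle with a side $h$ such that $\tau h\leq26n_0\log n$. Apply Proposition \ref{crude} to indicator functions, and use the bound on $c_y$ and Cheeger's inequality (D). This shows that $\cL_B$ has gap at least $n^{-C}$, whatever the spins outside $B$.

If $\tau=0$, we may take $B=\Lambda$ and we are done. Otherwise put
$$w=\lceil20\tau^{-1}\log n\rceil,\qquad\delta=4n^{-8}.$$
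As $\tau\leq2J$, we have $20\log n\leq\tau w\leq26\log n$. If $n\leq n_0w$, we may again take $B=\Lambda$. From now on $n>n_0w$. Then Proposition \ref{strip} applies, and Lemma \ref{contours} holds with this $\delta$ for rectangles with at most $n^6$ dual vertices.

\smallskip\noindent\emph{ii) An increasing eigenfunction.}
As observed by Nacu (see \cite{Na}), the eigenvalue $-\lambda$ has an increasing eigenfunction. Indeed, increasing functions span all functions, so some increasing $g$ has a nonzero projection on the eigenspace. This projection is $\lim_{t\to\infty}e^{\lambda t}(e^{t\cL_\Lambda}g-\pi(g))$, which is increasing. Taking its odd part and normalizing, we get an odd increasing eigenfunction $f$ with $f(+)=\max|f|=1$. By \eqref{dirichlet}, $\lambda\pi(f\sigma_y)=2\pi(c_y\nabla_yf)$. Since $\nabla_yf\geq0$,
\begin{equation}\label{influence}
\pi|\nabla_yf|\leq2e^{8J}\lambda\leq n^C\lambda .
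\end{equation}

Next we need a variant of the censoring inequality of Peres and Winkler (see \cite{PW}). Let $B$ consist of at most $w$ consecutive rows. Let $\nu$ be a probability measure with an increasing density $p$ with respect to $\pi$. The density $p_t=e^{t\cL_B}p$ is increasing as well. So all terms in \eqref{dirichlet} for the pair $p_t,f$ are nonnegative, and
$$\frac d{dt}\pi(p_tf)=\pi(p_t\cL_Bf)\geq\pi(p_t\cL_\Lambda f)=-\lambda\pi(p_tf)\geq-\lambda .$$
By i) and the bound $\min\pi\geq e^{-Cn^3}$, there is a time $t_0=n^C$ such that $|e^{t_0\cL_B}f-E_Bf|\leq n^{-8}$ everywhere. If $\lambda t_0>n^{-8}$, the lower bound is proved. We may therefore assume the opposite, and then
\begin{equation}\label{censor}
\nu(E_Bf)\geq\nu(f)-\delta .
\end{equation}

\smallskip\noindent\emph{iii) The eigenfunction detects the phase.}
We free the rows one at a time, as in the block dynamics of \cite{Ma}. Let $\pi_k$ be $\pi$ conditioned on all rows above row $k$ being $+$, so that $\pi_0(f)=1$. For $0\leq k\leq n-2$, let $B$ consist of the rows of $\Lambda$ with index in $[k+2-w,k+1]$. Under $\pi_{k+1}$, the function $E_Bf$ is an increasing function of the rows below $B$. Apply Lemma \ref{screen} with $D$ equal to row $k+1$, then Lemma \ref{contours}, and then \eqref{censor}:
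$$\pi_{k+1}(f)=\pi_{k+1}(E_Bf)\geq\pi_k(E_Bf)-2\delta\geq\pi_k(f)-3\delta .$$
(If no row lies below $B$, the first inequality is trivial.)

Let $B_-$ and $B_+$ be the lowest and the highest $w$ rows of $\Lambda$. Put
$$\Lambda'=\Lambda\setminus(B_-\cup B_+),\qquad F=E_{B_+}E_{B_-}f .$$
Then $F$ is an odd increasing function of the spins in $\Lambda'$, and $|F|\leq1$. The operator $E_{B_+}$ preserves increasing densities, so two more applications of \eqref{censor} give $\pi(F\mid s_n=+)\geq1-3n\delta$.

Between the rows $1-N$ and $n+N$, the measure $\mu^+$ dominates the free measure conditioned on its top row being $+$. By Lemma \ref{contours}, it gives probability at most $\delta$ to the presence of a minus cluster of diameter $w$ or more there. Lemma \ref{screen}, with $U=\Lambda'$ and with $D$ formed by the rows $1$ and $n$, yields
$$\mu^+(F)\geq\pi(F\mid s_1=s_n=+)-2\delta\geq1-(3n+2)\delta .$$
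By Proposition \ref{strip},
\begin{equation}\label{flux}
\sum_y\mu|\nabla_yF|\geq n^{-C}e^{-\tau n}.
\end{equation}

\smallskip\noindent\emph{iv) From the strip to the square.}
We claim that for every configuration $\omega$ on $\Lambda'$,
\begin{equation}\label{density}
\mu(\sigma_{\Lambda'}=\omega)\leq3\,\pi(\sigma_{\Lambda'}=\omega).
\end{equation}
Let $\mu_k$ be the free measure on the rows $1-k,\dots,n+k$. It tends to $\mu$ as $k\to\infty$. Let $\mu_{k,t}$ be obtained from it by giving the coupling $t$ to the $2n$ edges $uv$ that leave $\Lambda$. The marginal of $\mu_{k,0}$ on $\Lambda$ is $\pi$. Hence, up to a factor independent of $\omega$, the ratio $\mu_k(\sigma_{\Lambda'}=\omega)/\pi(\sigma_{\Lambda'}=\omega)$ equals
$$\exp\int_0^J\sum_{uv}\mu_{k,t}(\sigma_u\sigma_v\mid\sigma_{\Lambda'}=\omega)\,dt .$$
By (B) this is largest at $\omega=+$, so it is enough to treat that case. Let $\mathcal A$ be the event that no minus cluster joins $\Lambda'$ to row $1$ or to row $n$. By Lemma \ref{contours}, $\pi(\mathcal A)\geq1/3$. The FKG inequality and Lemma \ref{screen} give
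$$\mu_k(\sigma_{\Lambda'}=+)\leq\pi(\sigma_{\Lambda'}=+\mid s_1=s_n=+)\leq\pi(\sigma_{\Lambda'}=+\mid\mathcal A)\leq3\,\pi(\sigma_{\Lambda'}=+).$$
This proves \eqref{density}.

\smallskip\noindent\emph{v) Conclusion.}
Apply Proposition \ref{crude} in $B_-$ and in $B_+$, recalling that $\tau w\leq26\log n$. Together with \eqref{influence} it gives
$$\pi|f-F|\leq\pi|f-E_{B_+}f|+\pi|f-E_{B_-}f|\leq n^C\lambda .$$
For any $g$ we have $\pi|\nabla_yg|\leq(1+e^{8J})\pi|g|$. Taking $g=F-f$ and using \eqref{influence} again, we get $\pi|\nabla_yF|\leq n^C\lambda$. The function $\nabla_yF$ depends only on the spins in $\Lambda'$. So \eqref{flux} and \eqref{density} give
$$n^{-C}e^{-\tau n}\leq3\sum_y\pi|\nabla_yF|\leq n^C\lambda ,$$
which is the required bound.

\subsubsection*{The upper bound}
If $e^{\tau n}\leq16n^2$, the bound follows from $1-\beta_1\leq1$. Otherwise let $\mathcal S$ be the event that some contour is spanning. By Lemma \ref{contours}, $\pi(\mathcal S)\leq8n^2e^{-\tau n}\leq1/2$. Take the test function $g(\sigma)=\operatorname{sign}\sum_u\widehat\sigma_u$, with $\operatorname{sign}0=0$. It is odd and equals $\pm1$ outside $\mathcal S$, so its variance is at least $1/2$. Hence
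\begin{equation}\label{test}
1-\beta_1\leq4\sum_{\sigma,y:\ g(\sigma)\neq g(\sigma^y)}Q(\sigma,\sigma^y),\qquad Q(\sigma,\sigma^y)\leq n^{-2}\min\{\pi(\sigma),\pi(\sigma^y)\}.
\end{equation}

Call a contour \emph{local} if it visits a corner of the unit square centered at $y$. The other contours are the same in $\sigma$ and $\sigma^y$. Say that a side of $\Lambda$ is \emph{reached} if it contains $y$ or if a local contour ends on it. If a reached side does not contain $y$, it is joined to the unit square by a piece of contour. Stopped at the first corner it meets, this piece belongs to both $\sigma$ and $\sigma^y$. So the same sides are reached in the two configurations.

The pieces for different sides are edge-disjoint, and the distances from the unit square to the four sides add up to $2(n-1)$. By Lemma \ref{contours}, all four sides are reached with probability at most
$$Cn^4e^{-2\tau(n-1)}\leq Cn^4e^{-(n+1)\tau},$$
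since $n\geq3$. Suppose instead that some side is not reached and that $\sigma,\sigma^y\notin\mathcal S$. Then the constants $\widehat\sigma$ and $\widehat{\sigma^y}$ agree along that side, so $g(\sigma)=g(\sigma^y)$.

By symmetry of $Q$, it remains to bound the terms of \eqref{test} with $\sigma\in\mathcal S$. If $J\leq3\log n$, their sum is at most $\pi(\mathcal S)\leq8n^8e^{-(n+1)\tau}$, and we are done.

Let $J>3\log n$. A spanning contour of length $n+k$ makes at least $n$ steps in one direction, so there are at most $2n\binom{n+k}k4^k\leq2n(4n+4)^k$ of them. Those with $k\geq1$ have total probability at most $Cn^2q^{n+1}$. A straight spanning contour together with another contour has probability at most $2nq^{n+1}$. To see this, reverse the spins on one side of the straight contour and use \eqref{peierls}.

There remain at most $4n$ configurations $\sigma$ whose only contour is straight. For these, $\sigma^y$ has at least $n+1$ disagreeing edges, so that $\pi(\sigma^y)\leq q^{n+1}$, unless $y$ is a corner of $\Lambda$ next to the contour. In that last case the contour cuts off a single row or column. As $n\geq3$, both $g(\sigma)$ and $g(\sigma^y)$ then equal the majority spin of $\sigma$, and the pair does not occur in \eqref{test}. Since $q\leq e^{-\tau}$, the proof is complete. \qed

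\end{document}
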